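\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}

\title{Herdability of Tame Nonlinear Systems\\ Over Signed, Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which signed, directed graphs guarantee herdability when the interactions are nonlinear. The graph, the number of inputs and the target set are arbitrary, and the inputs are unconstrained. Each coupling is monotone with bounded slope, and each edge is marked as firm (slope bounded away from zero) or weak (allowed to saturate). The dynamics are assumed to be tame, meaning that they have a limit under rescaling. We prove that a set of states can be herded in arbitrarily short time in every such system if and only if the graph has no \emph{standoff}, a certain labeling of the states by levels and signs, rooted in that set. If every state has a negative self-loop, the same condition characterizes herdability with a free final time. It also characterizes herdability at a prescribed time for all linear systems with smoothly varying weights. Testing the condition is coNP-complete, but takes polynomial time for any fixed number of inputs when all edges are firm. An example shows that the short-time result fails without tameness.
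\end{abstract}

\section{Introduction}\label{sec:intro}

Many control tasks in social and biological networks ask only that the states be pushed past a threshold. Ruf, Egerstedt and Shamma \cite{RES18} formalized this as herdability, and asked how far it is determined by the signs of the interactions. Their motivation was that in such networks the signs are often known and the magnitudes are not \cite{RES19}.

As an example, take their model of an election, in which each state is the support for a candidate in one community and the inputs are advertising. A campaign may know that one community follows another and that a third reacts against it. It is unlikely to know that these responses are linear. A community may react more strongly to bad news than to good news, or stop listening past some point. A conclusion drawn from the signs should then hold for nonlinear systems
\begin{equation}\label{eq:sys}
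\dot{x}=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
whose interactions have those signs. This paper finds the exact condition on the graph under which it does, for a broad class of functions $f$.

Earlier work falls into two groups. The first concerns the herdability of linear systems. Sufficient conditions for a graph to be herdable for all weights were given in \cite{RES18,RES19}, along with complete answers for positive systems and for out-branchings with one input. Trees and clustering balanced graphs are treated in \cite{DV}. The existence of some weights that give herdability is studied in \cite{PT25} and, for temporal networks, in \cite{PT26}. These results rest on the controllability matrix, which is not available for \eqref{eq:sys}.

The second group concerns properties shared by all matrices with a given pattern. It includes sign solvability \cite{KLM,BS}, sign controllability \cite{Tsat,MHM}, the solvability of interval equations \cite{Rohn}, and the controllability of time-varying linear systems with a given zero pattern \cite{RHS}. Signed graphs of nonlinear systems are standard in the theory of monotone systems \cite{AS}, where the signs are required to be consistent around cycles. No such requirement is made here.

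This paper introduces a finite obstruction on the graph called a standoff. The systems considered have monotone couplings of bounded slope, unconstrained inputs, and a limit under rescaling (tameness). The main result, Theorem~\ref{th:main}, is that a set of states is herdable in arbitrarily short time in all such systems over a graph exactly when no standoff is rooted in the set. When every state has a negative self-loop, the same holds for herdability with a free final time, which is the notion of \cite{RES18}. As there, the input may depend on the system. The condition is coNP-complete. When no coupling is allowed to saturate it can be tested in time $n^{O(m)}$, and for one input it shows that the out-branching theorem of \cite{RES18} extends to every directed graph once walks are replaced by shortest walks. For linear time-invariant systems alone the condition is sufficient but not necessary.

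Section~\ref{sec:herd} gives an analytic condition for the herdability of a nonlinear system. Section~\ref{sec:graph} defines the graphs and their standoffs. Section~\ref{sec:nec} shows that standoffs obstruct herding, and Section~\ref{sec:suff} shows that nothing else does. Section~\ref{sec:alg} considers how to find them, and Section~\ref{sec:conc} concludes.

\subsection*{Notation:}
The Euclidean norm is $|\cdot|$. For a vector $x$ and an index set $U$, $x_U$ is the restriction of $x$ to $U$. For a real number $a$, $a^{\pm}=\max(\pm a,0)$. Inputs are bounded measurable functions, with no bound fixed in advance, and $m\ge1$. The sign of a walk is the product of the signs of its edges, and $\dist(v,U)$ is the length of a shortest walk from $v$ to $U$.

\section{Characterizing Herdability}\label{sec:herd}

This section gives a sufficient condition for the herdability of a single system, which will take the place of the controllability matrix. Throughout, $f$ is globally Lipschitz with constant $L$.

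\begin{definition}
A set of states $\X$ is \emph{herdable at time $T$} if for every $x(0)\in\R^n$ and $h\ge0$ there is an input on $[0,T]$ under which $x_v(T)\ge h$ for all $v\in\X$. It is \emph{rapidly herdable} if it is herdable at every time $T>0$. It is \emph{herdable} if the first condition holds with $T$ allowed to depend on $x(0)$ and $h$.
\end{definition}

The last notion is that of \cite{RES18}. For linear time-invariant systems the three coincide.

\begin{definition}
The system \eqref{eq:sys} is \emph{tame} if the limit
\[
f^\infty(z)=\lim_{R\to+\infty}f(Rz)/R
\]
exists for every $z=(x,u)$.
\end{definition}

The function $f^\infty$ is positively homogeneous and $L$-Lipschitz. As all the rescaled functions are $L$-Lipschitz, the convergence is uniform on compact sets.

Tameness is a mild requirement. A bounded function of one variable that is definable in an o-minimal structure has a limit at infinity \cite{vdD}, and the real exponential field is o-minimal \cite{Wilkie}. So every globally Lipschitz $f$ given by a formula in arithmetic operations, $\exp$, $\log$ and $\max$ is tame. This covers piecewise linear, sigmoidal and Hill-type couplings. Adding a bounded function to $f$ does not change $f^\infty$.

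If $\lambda\xi=f^\infty(\xi,\mu)$, then by homogeneity $x(t)=e^{\lambda t}\xi$ is a trajectory of $\dot x=f^\infty(x,u)$ under the input $u(t)=e^{\lambda t}\mu$. The next definition asks for fast trajectories of this kind that are almost nonnegative on a set $U$ and not too small there.

\begin{definition}
A nonempty set of states $U$ of a tame system is \emph{pushable} if for every $M\ge1$ there is an $N$ such that, for all sufficiently large $\lambda$, some $(\xi,\mu)$ satisfies
\begin{equation}\label{eq:push}
\lambda\xi=f^\infty(\xi,\mu),\qquad |\xi|\le1,\qquad \sum_{v\in U}\min(\xi_v,M\xi_v)\ge\lambda^{-N}.
\end{equation}
\end{definition}

\begin{theorem}\label{th:push}
In a tame system, if every nonempty subset of $\X$ is pushable, then $\X$ is rapidly herdable.
\end{theorem}

\begin{proof}
Fix $T>0$ and consider first the system $\dot x=f^\infty(x,u)$ with $x(0)=0$. We show by induction on $|U|$ that for every $U\subseteq\X$ some input makes $x_U(T)$ element-wise positive. There is nothing to prove for $U=\emptyset$.

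Let $U\neq\emptyset$. For each integer $k\ge1$ apply \eqref{eq:push} with $M=k$, and rescale the solution so that $\max_{v\in U}|\xi_v|=1$. Before rescaling this maximum is at least $\lambda^{-N}/n$, so afterwards $|\xi|\le n\lambda^N$. Taking $\lambda=\lambda_k$ large enough gives a pair $(\xi^k,\mu^k)$ with
\[
\lambda_k\xi^k=f^\infty(\xi^k,\mu^k),\qquad e^{-\lambda_k/k}|\xi^k|\le\frac1k,\qquad k\sum_{v\in U}(\xi^k_v)^-\le\sum_{v\in U}(\xi^k_v)^+\le n .
\]
Along a subsequence, $\xi^k_U$ converges to a nonzero, nonnegative vector $\eta$. The set $U'=\{v\in U:\eta_v=0\}$ is smaller than $U$, so there is an input $u$ whose trajectory $x$ has $x_{U'}(T)$ positive. Choose $c>0$ so that $x_U(T)+c\eta$ is positive.

For $k>1/T$, replace $u(t)$ by $ce^{\lambda_k(t-T)}\mu^k$ on $[T-1/k,T]$, and let $x^k$ be the new trajectory. On this interval $r^k(t)=ce^{\lambda_k(t-T)}\xi^k$ solves the same equation with the same input. Hence $\Delta^k=x^k-r^k$ satisfies $|\dot\Delta^k|\le L|\Delta^k|$, and
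\[
|\Delta^k(T)-\Delta^k(T-1/k)|\le(e^{L/k}-1)\,|\Delta^k(T-1/k)|.
\]
Now $\Delta^k(T-1/k)=x(T-1/k)-ce^{-\lambda_k/k}\xi^k$ tends to $x(T)$. Therefore $x^k_U(T)\to x_U(T)+c\eta$, and a large $k$ completes the induction.

Let $u$ and $x$ be the input and trajectory obtained for $U=\X$. Let $x^R$ be the trajectory of \eqref{eq:sys} from a given initial state $x_0$ under the input $Ru$. Then $y=x^R/R$ solves $\dot y=f(Ry,Ru)/R$ with $y(0)=x_0/R$. By tameness and Gr\"onwall's inequality, $x^R(T)/R\to x(T)$ as $R\to\infty$. Thus $x^R_v(T)\to+\infty$ for every $v\in\X$.
\end{proof}

\section{Characterizing Nonlinear Systems via Graphs}\label{sec:graph}

Let $G=(\V,\E,\sigma)$ be a signed, directed graph whose nodes $\V=\V_x\cup\V_u$ are $n$ states and $m$ inputs. Every edge ends at a state, and self-loops are allowed. An edge $e$ has a sign $\sigma(e)\in\{+1,-1\}$ and is either \emph{firm} or \emph{weak}. For $K\ge1$ and $e\in\V\times\V_x$, define
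\[
I_e(K)=\begin{cases}
\sigma(e)\,[1/K,K]&\text{if $e$ is a firm edge},\\
\sigma(e)\,[0,K]&\text{if $e$ is a weak edge},\\
\{0\}&\text{if $e\notin\E$}.
\end{cases}
\]

\begin{definition}
The system \eqref{eq:sys} is \emph{over $G$} if there is a $K$ such that, for all $v\in\V$ and $w\in\V_x$, every difference quotient of $f_w(z)$ in the variable $z_v$ lies in $I_{(v,w)}(K)$.
\end{definition}

Such an $f$ is globally Lipschitz. It need not be a sum of functions of one variable. A coupling such as $z+\tanh z$ can be carried by a firm edge, while $\tanh z$ or $z^+$ requires a weak edge. If a tame $f$ is over $G$, then so is $f^\infty$.

Let $\Q_K$ be the compact, convex set of matrix pairs $(A,B)$ such that entry $(w,v)$ of $[A\ B]$ lies in $I_{(v,w)}(K)$. When all edges are firm, the union of the sets $\Q_K$ is the class of linear systems that $G$ represents in \cite{RES18}.

A \emph{labeling} gives each state $v$ a level $\ell(v)\in\{0,1,2,\dots\}\cup\{\infty\}$ and a sign $s(v)\in\{+1,-1\}$. The states of level $0$ are its \emph{roots}. Every node $v$ that is not a root, including every input, has the following list of \emph{terms}.
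\begin{itemize}
\item For each edge $(v,w)$ with $w\ne v$ there is an \emph{edge term}. It has order $\ell(w)$ and sign $\sigma(v,w)s(w)$, and it is firm or weak as the edge is.
\item If $v$ is a state, there is also its \emph{own term}. It has order $\ell(v)-1$ and sign $-s(v)$, and it is firm.
\end{itemize}
Let $\omega(v)$ be the least order of a firm term of $v$, or $\infty$ if there is none. The node $v$ is \emph{balanced} if $\omega(v)=\infty$ or if both signs occur among its terms of order at most $\omega(v)$.

\begin{definition}
A \emph{standoff} is a labeling that has at least one root, gives every root the sign $+1$, and leaves every other node balanced. It is \emph{rooted in $\X$} if all its roots lie in $\X$.
\end{definition}

Self-loops play no part in this definition. Balance is a graded form of the balanced vectors of sign solvability \cite{BS}, in the manner of the balance relation of signed max-plus algebra \cite{Plus}.

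When all edges are firm, a standoff can be described as a rumor that travels against the edges and changes sign on negative ones. In round $0$ the roots announce $+1$. If the first messages that another state hears are unanimous, it must repeat them in the next round. If they disagree, it may announce either sign in any later round, or stay silent. A state that hears nothing stays silent. A standoff is a run in which every input either hears nothing or first hears a disagreement.

As an example, the signed dilation of \cite{RES18}, which consists of a positive edge $(u,x_1)$ and a negative edge $(u,x_2)$, has a standoff with roots $x_1$ and $x_2$.

\begin{lemma}\label{lem:levels}
A standoff with root set $U$ satisfies $\ell(v)\ge\dist(v,U)$ for every state $v$. If there is a standoff with root set $U$, there is one whose finite levels are at most $n-1$.
\end{lemma}

\begin{proof}
If $0<\ell(v)<\infty$, then $\omega(v)\le\ell(v)-1$, and balance requires an edge term of order at most $\omega(v)$. So $v$ has an out-neighbor of smaller level, which gives the first claim.

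Suppose that no state has level $r\ge1$ and that a larger finite level occurs. Lower all finite levels above $r$ by one. An order $k$ is unchanged if $k<r$ and becomes $k-1$ otherwise. This map is nondecreasing, so balance is preserved, and the roots do not change. Repeating this step leaves the finite levels consecutive.
\end{proof}

The next lemma relates standoffs to the system matrices. Let $\mathcal{Y}(U,M)$ be the set of $y\in\R^n$ with $y_v\in[1,M]$ for $v\in U$ and $y_v=0$ otherwise.

\begin{lemma}\label{lem:transfer}
Let $U\ne\emptyset$, and suppose that $G$ has no standoff with root set $U$. For all $K,M\ge1$ there is an $N$ such that
\[
|B^{\top}(\lambda I-A^{\top})^{-1}y|\ge\lambda^{-N}
\]
whenever $\lambda\ge N$, $(A,B)\in\Q_K$ and $y\in\mathcal{Y}(U,M)$.
\end{lemma}

\begin{proof}
The inverse exists for large $\lambda$, uniformly on $\Q_K$. Suppose the bound fails for each large integer $N=k$, with data $\lambda_k\ge k$, $(A_k,B_k)$ and $y^k$. Put
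\[
p^k=\lambda_k(\lambda_kI-A_k^{\top})^{-1}y^k=y^k+O(1/\lambda_k).
\]
Pass to a subsequence along which each $p^k_v$ has a constant sign and
\[
\nu(v)=\lim_{k\to\infty}\frac{-\log|p^k_v|}{\log\lambda_k}\in[0,\infty]
\]
exists. Let $s(v)$ be that sign, chosen arbitrarily if $p^k_v=0$. Then $\nu=0$ and $s=+1$ on $U$, and $\nu\ge1$ on the other states. Moreover,
\begin{align*}
-\big(\lambda_k-(A_k)_{vv}\big)p^k_v+\sum_{w\ne v}(A_k)_{wv}\,p^k_w&=0&&\text{for }v\in\V_x\setminus U,\\
\sum_w(B_k)_{wv}\,p^k_w&=O(\lambda_k^{1-k})&&\text{for }v\in\V_u .
\end{align*}

Define terms and orders using the real levels $\nu$. The summands in the equation of $v$ correspond to the terms of $v$, and a nonzero summand has the sign of its term. Suppose $\omega(v)<\infty$. The summand of a firm term of order $\omega(v)$ has magnitude $\lambda_k^{-\omega(v)+o(1)}$, which dominates the right-hand side. So for large $k$ some summand of the opposite sign is at least $1/(2n)$ times as large. One summand does this for infinitely many $k$. As the matrix entries are bounded, its term has order at most $\omega(v)$. Hence $v$ is balanced.

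Finally set $\ell=\lfloor\nu\rfloor$. This replaces every order by its integer part, which preserves balance. The result is a standoff with root set $U$, a contradiction.
\end{proof}

\section{A Necessary Condition for Herdability}\label{sec:nec}

This section turns a standoff into a system that cannot be herded. The construction has two steps. The first finds time-varying weights under which all inputs cancel. The second removes the dependence on time by letting each coupling take its least favorable slope. Extremal systems indexed by sign vectors play a similar role in Rohn's work on interval equations \cite{Rohn}.

\begin{theorem}\label{th:nec}
Suppose $G$ has a standoff with root set $U$, and let $T>0$.
\begin{enumerate}
\item[(i)] There is a smooth path $(A(t),B(t))$, $t\in[0,T]$, in some $\Q_K$ such that every trajectory of $\dot x=A(t)x+B(t)u$ from $x(0)=0$ has $\sum_{v\in U}x_v(T)=0$.
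\item[(ii)] There is a tame, real analytic system over $G$ such that every trajectory from $x(0)=0$ has $\sum_{v\in U}x_v(t)\le0$ for all $t\in[0,T]$.
\item[(iii)] If every state has a negative self-loop, the system in (ii) can be chosen so that the inequality holds for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\tau\ge0$ let $\theta=1-e^{-\tau}$ and $p_v(\tau)=s(v)\theta^{\ell(v)}$, where $\theta^0=1$ and $\theta^\infty=0$. Then $p(0)$ is the indicator vector of $U$. We first construct $A(\tau)$ and $B(\tau)$ such that
\begin{equation}\label{eq:adj}
p'=A^{\top}p,\qquad B^{\top}p=0 .
\end{equation}

Let $v$ be a node that is not a root. Associate the function $\varepsilon\theta^j$ with a term of $v$ of sign $\varepsilon$ and order $j$. We choose nonnegative coefficients for these functions so that they sum to zero.

If $\omega(v)=\infty$, give firm terms the coefficient $1$ and weak terms the coefficient $0$. If $\omega(v)=k<\infty$, start with the coefficient $\theta^{k-j}$ for each term of order $j<k$, which is necessarily weak, and with $1$ for all other terms. The positive terms now sum to $\theta^kP_+(\theta)$ and the negative terms to $-\theta^kP_-(\theta)$. Because $v$ is balanced, the polynomials $P_\pm$ are at least $1$ on $[0,1]$. Multiply the coefficients of the positive terms by $P_-$ and those of the negative terms by $P_+$. The sum is then zero. If $v$ is a state of finite level, rescale all its coefficients by a common positive function so that its own term has the coefficient $\ell(v)$.

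Use these coefficients as the magnitudes of the corresponding edges, and give magnitude $1$ to the edges other than self-loops that leave a root. This defines $B$ and the off-diagonal part of $A$. It gives $B^\top p=0$ and, for a state $v\notin U$,
\[
\sum_{w\neq v}A_{wv}p_w=\begin{cases}\ell(v)s(v)\theta^{\ell(v)-1}=p_v'+\ell(v)p_v&\text{if }\ell(v)<\infty,\\ 0&\text{if }\ell(v)=\infty.\end{cases}
\]
Set $A_{vv}=-\ell(v)$ in the first case, $A_{vv}=0$ in the second, and $A_{vv}=-\sum_{w\ne v}A_{wv}p_w$ for $v\in U$. Then \eqref{eq:adj} holds. Every entry is a smooth function of $\theta\in[0,1]$, and the magnitudes given to firm edges do not vanish on $[0,1]$. So the diagonal of $A$ is bounded, and for some $K$ all other entries lie in their intervals $I_e(K)$ for all $\tau\ge0$.

It remains to correct the diagonal. Let $\delta_v=\sigma(v,v)$ if $v$ has a self-loop and $\delta_v=0$ otherwise. Let $D(\tau)$ be the diagonal matrix with entries $\exp\int_0^\tau(\delta_v-A_{vv})$. Replace $(p,A,B)$ by
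\[
\big(Dp,\ \ D^{-1}AD+D^{-1}D',\ \ D^{-1}B\big).
\]
The new diagonal entries are the $\delta_v$, so after enlarging $K$ we have $(A(\tau),B(\tau))\in\Q_K$ on $[0,T]$. If every state has a negative self-loop, use instead $(e^{-c\tau}p,\,A-cI,\,B)$ with $c$ large, which gives $(A(\tau),B(\tau))\in\Q_K$ for all $\tau\geq0$. Both replacements preserve \eqref{eq:adj}, the vector $p(0)$, and the inequalities $s(v)p_v\ge0$.

For (i), take the system $\dot x=A(T-t)x+B(T-t)u$. By \eqref{eq:adj}, $p(T-t)^\top x(t)$ is constant.

For (ii) and (iii), let $\alpha_e$ be the midpoint and $\beta_e$ the radius of $I_e(K)$, and define
\[
f_w(z)=\sum_{e=(v,w)\in\E}\Big(\alpha_ez_v-s(w)\,\beta_e\sqrt{1+z_v^2}\Big).
\]
This system is analytic, tame and over $G$. For every $(A,B)\in\Q_K$ it satisfies $s(w)f_w(x,u)\le s(w)(Ax+Bu)_w$. Fix a final time $t_f$, with $t_f\le T$ in case (ii), and evaluate $p$, $A$ and $B$ at $t_f-t$. Along any trajectory,
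\[
\frac{d}{dt}\,p^\top x=-p^\top Ax+p^\top f(x,u)\le p^\top Bu=0 .
\]
Hence $\sum_{v\in U}x_v(t_f)\le p(t_f)^\top x(0)=0$.
\end{proof}

The following example shows that this obstruction can be invisible to the linear theory. Take three states, each with a negative self-loop, and two inputs, with all edges firm. Each input has a positive edge to $x_1$ and a negative edge to $x_2$. There are also positive edges $(u_2,x_3)$ and $(x_3,x_1)$. Let $\X=\{x_1,x_2\}$.

This set is herdable in every linear time-invariant system over the graph. Otherwise, by \cite[Theorem~1]{RES18} and Gordan's alternative, a nonzero $y\ge0$ supported on $\X$ annihilates the controllability matrix. Then $P(\lambda)=(\lambda I-A^\top)^{-1}y$ satisfies $B^\top P=0$, which makes $P_2$ and $P_3$ constant multiples of $P_1$. But $P_3=A_{13}P_1/(\lambda-A_{33})$, so $P=0$ and $y=0$.

On the other hand, the levels $(0,0,1)$ with all signs positive form a standoff. So there is an analytic system over the same graph in which $x_1+x_2$, started from rest, never becomes positive.

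\section{Graph Structure Based Herdability}\label{sec:suff}

This section shows that standoffs are the only obstruction. The link with Theorem~\ref{th:push} is the following lemma, whose last step is a smooth form of Ekeland's variational argument \cite{Ekeland}.

\begin{lemma}\label{lem:push}
Let $U\neq\emptyset$. If $G$ has no standoff with root set $U$, then $U$ is pushable in every tame system over $G$.
\end{lemma}

\begin{proof}
Fix $M\ge1$ and let $g(\xi)=\sum_{v\in U}\min(\xi_v,M\xi_v)$. Convolve $f^\infty$ and $g$ with smooth, compactly supported probability densities to obtain $\hat f$ and $\hat g$. The differences $\hat f-f^\infty$ and $\hat g-g$ are bounded. Convolution preserves bounds on difference quotients, so the Jacobian of $\hat f$ lies in $\Q_K$ and the gradient of $\hat g$ lies in $\mathcal{Y}(U,M)$ at every point.

Take $N$ from Lemma~\ref{lem:transfer} and let $\lambda\ge\max(N,2L,2)$. By the contraction principle, for every $\mu\in\R^m$ the equations
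\[
\lambda\xi=f^\infty(\xi,\mu)\qquad\text{and}\qquad\lambda\hat\xi=\hat f(\hat\xi,\mu)
\]
have unique solutions $\xi(\mu)$ and $\hat\xi(\mu)$, and their difference is bounded in $\mu$. The map $\xi$ is positively homogeneous and satisfies $|\xi(\mu)|\le|\mu|$. The map $\hat\xi$ is smooth by the implicit function theorem.

Put $\phi=g\circ\xi$ and $\hat\phi=\hat g\circ\hat\xi$. Then $\phi$ is positively homogeneous and $\hat\phi-\phi$ is bounded. At every $\mu$,
\[
\nabla\hat\phi(\mu)=B^\top(\lambda I-A^\top)^{-1}y
\]
for some $(A,B)\in\Q_K$ and $y\in\mathcal{Y}(U,M)$. Thus $|\nabla\hat\phi|\ge\lambda^{-N}$ everywhere.

Suppose that $\phi<\frac12\lambda^{-N}$ on the unit sphere. Then
\[
\hat\phi(\mu)-\tfrac34\lambda^{-N}\sqrt{1+|\mu|^2}
\]
tends to $-\infty$ as $|\mu|\to\infty$, so it has a maximum. At the maximum $|\nabla\hat\phi|\le\frac34\lambda^{-N}$, a contradiction. So some unit vector $\mu$ has $\phi(\mu)\ge\frac12\lambda^{-N}\ge\lambda^{-N-1}$, and $(\xi(\mu),\mu)$ satisfies \eqref{eq:push} with $N+1$ in place of $N$.
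\end{proof}

\begin{theorem}\label{th:main}
For any graph $G$ and any set of states $\X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ has no standoff rooted in $\X$.
\item[(b)] $\X$ is rapidly herdable in every tame system over $G$.
\item[(c)] For all $T>0$ and $K\geq1$, and every $C^\infty$ path $(A,B):[0,T]\to\Q_K$, the set $\X$ is herdable at time $T$ in $\dot x=A(t)x+B(t)u$.
\end{enumerate}
If every state has a negative self-loop, they are also equivalent to:
\begin{enumerate}
\item[(d)] $\X$ is herdable in every tame system over $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:nec}, each of (b) and (c) implies (a), and so does (d) under the assumption on self-loops. Lemma~\ref{lem:push} and Theorem~\ref{th:push} show that (a) implies (b), and (b) always implies (d).

It remains to show that (a) implies (c). Suppose (c) fails for some system. The states reachable from $0$ at time $T$ form a subspace, which then contains no vector that is positive on $\X$. By Gordan's alternative, a nonzero $y\ge0$ supported on $\X$ is orthogonal to this subspace. By the variation of constants formula, the solution of $p'(\tau)=A(T-\tau)^\top p(\tau)$ with $p(0)=y$ satisfies $B(T-\tau)^\top p(\tau)=0$ on $[0,T]$.

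Let $\ell(v)$ be the order of vanishing of $p_v$ at $0$, and let $s(v)$ be the sign of its leading Taylor coefficient, chosen arbitrarily if $\ell(v)=\infty$. The roots form the support of $y$ and have sign $+1$. Every other state and every input $v$ satisfies, respectively,
\[
-(p_v'-A_{vv}p_v)+\sum_{w\ne v}A_{wv}p_w=0\qquad\text{or}\qquad\sum_wB_{wv}p_w=0 .
\]
Each summand vanishes to at least the order of the corresponding term, and to exactly that order if the term is firm. If it vanishes to finite order, its leading coefficient has the sign of the term. When $\omega(v)<\infty$, the least order of vanishing among the summands is at most $\omega(v)$, and the coefficients at that order cancel. So $v$ is balanced, and $(\ell,s)$ is a standoff rooted in $\X$.
\end{proof}

Call $\X$ \emph{nonlinearly sign herdable} if it satisfies (b). The theorem gives a simple test in terms of walks. For a graph with one input, let $\mathcal{P}^*_d$ be the set of states at distance $d$ from the input all of whose shortest walks from the input are positive. Define $\mathcal{N}^*_d$ in the same way with negative walks.

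\begin{corollary}\label{cor:walks}
Let all edges be firm. Suppose that for every nonempty $U\subseteq\X$ there is an input from which $U$ is reachable and whose shortest walks to $U$ all have the same sign. Then $\X$ is nonlinearly sign herdable.

For $m=1$ this condition is also necessary. In that case the nonlinearly sign herdable sets are exactly the subsets of the sets $\bigcup_d\X_d$ with $\X_d\in\{\mathcal{P}^*_d,\mathcal{N}^*_d\}$, and the largest has size $\sum_d\max(|\mathcal{P}^*_d|,|\mathcal{N}^*_d|)$.
\end{corollary}

\begin{proof}
Suppose a standoff has root set $U\subseteq\X$, and take an input as in the hypothesis. If a state $v$ lies on a shortest walk from this input to $U$, then all shortest walks from $v$ to $U$ have a common sign $\varepsilon(v)$. We claim that such a state has $\ell(v)=\dist(v,U)$ and $s(v)=\varepsilon(v)$.

This is clear on $U$. Let $\dist(v,U)=j\ge1$. By Lemma~\ref{lem:levels}, no term of $v$ has order below $j-1$. By that lemma and induction, there are edge terms of order $j-1$ and all have the sign $\varepsilon(v)$. Balance forces the own term to have order $j-1$ and sign $-\varepsilon(v)$, which proves the claim. The input has no own term, so the same argument shows that it is not balanced. Hence there is no standoff rooted in $\X$.

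Now let $m=1$ and suppose the condition fails for $U$. Let $y$ be the indicator vector of $U$ and $H=y^\top(\lambda I-A)^{-1}B$. If $U$ is not reachable then $H=0$. Otherwise let $d$ be the distance from the input to $U$. Then
\[
H=\lambda^{-d}\big(y^\top A^{d-1}B+O(1/\lambda)\big),
\]
and $y^\top A^{d-1}B$ is the total weight of the shortest walks to $U$ \cite[Lemma~4]{RES18}. These walks have both signs. Giving magnitude $1$ to the edges of one of them, and a small magnitude to all other edges, makes the total take either sign. Since $\Q_K$ is convex, there is a $K$ such that $H$ has a zero in $\Q_K$ for every large $\lambda$. In both cases Lemma~\ref{lem:transfer} shows that $U$ is the root set of a standoff.

Finally, for one input the condition says that all of $\X$ is reachable and that, for each $d$, all shortest walks to the states of $\X$ at distance $d$ have the same sign. This is the stated description.
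\end{proof}

In an out-branching every walk from the input is a shortest walk, so the corollary recovers the sets and the count in \cite[Theorem~6 and Corollary~2]{RES18}.

With two inputs, shortest walks no longer decide the question. Consider the graph with the firm edges
\[
\text{positive: }(u_1,x_1),\ (u_1,x_2),\ (u_2,x_2),\ (x_1,x_3),\ (x_2,x_3),\ (x_2,x_5);\qquad
\text{negative: }(u_2,x_1),\ (x_1,x_4).
\]
Each input has shortest walks of both signs to $\{x_3,x_4\}$, so neither Corollary~\ref{cor:walks} nor \cite[Theorem~5]{RES18} applies. In a standoff, the two inputs can both be balanced only if $\ell(x_1)=\ell(x_2)=\infty$. Each of $x_3,x_4,x_5$ is a root or has infinite level. Balance at $x_2$ excludes $x_3$ and $x_5$ as roots, and balance at $x_1$ then excludes $x_4$. So there is no standoff, and every tame system over this graph is completely herdable.

Theorem~\ref{th:push} used tameness to produce exponential trajectories. The next result shows that some such hypothesis is needed.

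\begin{theorem}\label{th:wild}
There are a graph $G$ with both firm and weak edges, a set $\X$ in which no standoff is rooted, and a system over $G$ in which $\X$ is not herdable at time $1$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the odd continuous function with slope $1$ on $(2^j,\frac32 2^j)$ and slope $4$ on $(\frac32 2^j,2^{j+1})$ for all $j\in\mathbb{Z}$. It satisfies $\varphi(2z)=2\varphi(z)$. For a constant $C>0$, consider
\begin{gather*}
\ddot b=u_1,\qquad \ddot d=u_2,\qquad \dot a=\varphi(b)-d,\qquad \ddot c=b+d,\\
\dot e_1=c-C(a^-+u_1^-+u_2^-),\qquad \dot e_2=c-Ca^+,
\end{gather*}
with states $a,b,\dot b,c,\dot c,d,\dot d,e_1,e_2$ and $\X=\{e_1,e_2\}$. The four edges that carry the factor $C$ are weak and the others are firm. The only negative edges are $(d,a)$ and $(a,e_2)$.

Suppose a standoff is rooted in $\X$. Each $e_i$ is a root or has infinite level, so $c$ and $\dot c$ have levels $1$ and $2$ and positive signs. Thus $b$ needs a negative term of finite order. If this were its own term, then $b$ and $\dot b$ would have finite levels and positive signs, and $u_1$ would not be balanced. Hence $s(a)=-1$. The same argument at $d$ gives $s(a)=+1$. So there is no such standoff.

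Start from rest and put
\[
H=\max_{0\le t\le1}(1-t)^2\big(|b|+|d|\big),\qquad J=\int_0^1\big(|a|+u_1^-+u_2^-\big)\,dt .
\]
Neither depends on $C$, and
\[
e_1(1)+e_2(1)=\int_0^1(1-t)^2(b+d)\,dt-CJ\le H-CJ .
\]
It therefore suffices to find a $C$ such that $H\le CJ$ for all inputs.

Suppose instead that $H>0$ and $J/H\to0$ along a sequence of inputs. For each of them, let the maximum be attained at $t=1-\tau$, and let $R$ be the integer power of $2$ with $R\le H/\tau^2<2R$. Extend the trajectory by zero to $t<0$, and for $r>0$ define
\[
\bar b(r)=\frac{b(1-\tau r)}{R},\qquad\bar d(r)=\frac{d(1-\tau r)}{R},\qquad\bar a(r)=\frac{a(1-\tau r)}{R\tau}.
\]
Then $|\bar b|+|\bar d|\le2r^{-2}$, $|\bar b(1)|+|\bar d(1)|\ge1$ and $\bar a'=\bar d-\varphi(\bar b)$. The integrals of $(\bar b'')^-$, $(\bar d'')^-$ and $|\bar a|$ over $(0,\infty)$ are each at most $2J/H$.

Adding to $\bar b$ the double primitive of $(\bar b'')^-$ based at $r=1$ makes it convex, and this correction tends to zero locally uniformly. The same holds for $\bar d$. Locally bounded sequences of convex functions have locally uniformly convergent subsequences. We obtain convex limits $\beta$ and $\delta$ on $(0,\infty)$ with
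\[
\delta=\varphi(\beta),\qquad|\beta(r)|\le2r^{-2},\qquad\beta(1)\ne0 .
\]

As $\beta$ is convex and tends to zero, it is nonnegative, and it decreases strictly while it is positive. For large $j$ define $r_j$ by $\beta(r_j)=2^{-j}$. The one-sided derivatives at $r_j$ satisfy $\delta'_-=\beta'_-$ and $\delta'_+=4\beta'_+$. Convexity of $\delta$ gives $4|\beta'_+(r_j)|\le|\beta'_-(r_j)|$. Since $|\beta'|$ is nonincreasing, it is $O(4^{-j})$ on $[r_j,r_{j+1}]$. So $r_{j+1}-r_j$ is at least a positive constant times $2^j$. But $2^{-j}\le2r_j^{-2}$ gives $r_j=O(2^{j/2})$, a contradiction.
\end{proof}

\section{Deciding Herdability from the Graph}\label{sec:alg}

This section considers the cost of testing condition (a) of Theorem~\ref{th:main}. The first result parallels the hardness of recognizing $L$-matrices \cite{KLM}.

\begin{theorem}\label{th:conp}
Deciding whether $\X$ is nonlinearly sign herdable is coNP-complete. This remains true when $\X=\V_x$, all edges are firm and $G$ is acyclic.
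\end{theorem}

\begin{proof}
By Lemma~\ref{lem:levels}, failure is certified by a standoff of polynomial size.

For hardness, take a formula in conjunctive normal form in which no clause repeats a variable. Create states $o,r_+,r_-,c$ and a state $z_i$ for each variable. Add a negative edge $(r_-,o)$ and positive edges $(r_+,o)$, $(c,r_-)$, $(z_i,r_+)$ and $(z_i,r_-)$. For each clause add an input with a positive edge to $c$ and, for each literal of the clause, an edge to its variable carrying the sign of the literal.

In a standoff with root set $\{o\}$, the states $r_\pm$ have level $1$ and signs $\pm1$, and $c$ has level $2$ and sign $-1$. A state $z_i$ is then balanced exactly when $\ell(z_i)\ge2$, whatever its sign. A clause input is balanced exactly when one of its literals has $\ell(z_i)=2$ and is true under the assignment $s$. So such a standoff exists if and only if the formula is satisfiable.

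Now, for each state $v\ne o$, add a state $v'$ with the same out-neighbors as $v$ and the opposite edge signs. Also add an input with positive edges to $v$ and $v'$. This input is not balanced if $v$ or $v'$ is a root, so every standoff of the larger graph has root set $\{o\}$. It restricts to a standoff of the smaller graph. Conversely, a standoff of the smaller graph with root set $\{o\}$ extends by $\ell(v')=\ell(v)$ and $s(v')=-s(v)$. So the full state set of the larger graph is nonlinearly sign herdable if and only if the formula is unsatisfiable.
\end{proof}

The reduction uses many inputs. The rest of this section shows that, for firm edges, the problem is tractable when there are few. The algorithm starts from a lower bound on the levels and raises it, as in combinatorial relaxation \cite{Murota} and in algorithms for tropical linear systems \cite{Grigoriev}. The main work is to find the signs at each step. This is done by a sweep over a bounded number of paths, in the spirit of \cite{FHW}.

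Assume from now on that all edges are firm. Fix a nonempty set of states $U$ to which every node has a walk, and fix finite levels $\ell$ that vanish exactly on $U$. Call each node outside $U$ an \emph{equation}. Each term of an equation $v$ belongs to a state and has a coefficient. The term of an edge $(v,w)$ belongs to $w$ and has the coefficient $\sigma(v,w)$. The own term belongs to $v$ and has the coefficient $-1$. Different terms of one equation belong to different states. A state is \emph{tight} in $v$ if its term has the least order $\omega(v)$.

Given $\chi:\V_x\to\{-1,0,1\}$, the \emph{value} of a tight state $w$ in an equation is its coefficient times $\chi(w)$. Call $\chi$ a \emph{solution} if $\chi\ge0$ on $U$ and, in every equation, the values of the tight states are all zero or include both signs. Let $\chi\circ\chi'$ equal $\chi$ where $\chi\ne0$ and $\chi'$ elsewhere. If $\chi$ and $\chi'$ are solutions, so is $\chi\circ\chi'$. Hence there is a solution $\chi^*$ whose support $S$ contains the support of every solution. Let $Z=\V_x\setminus S$, and let $\F_0$ be the set of equations with no tight state in $S$.

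\begin{lemma}\label{lem:hall}
There is an injection $\pi_0:Z\setminus U\to\F_0$ such that each $w$ is tight in $\pi_0(w)$.
\end{lemma}

\begin{proof}
Otherwise, by Hall's theorem, there is a set $Z'\subseteq Z\setminus U$ such that fewer than $|Z'|$ equations of $\F_0$ have a tight state in $Z'$. Read these as real homogeneous linear equations in unknowns indexed by $Z'$, using the coefficients of the tight terms. They have a nonzero real solution. Let $\chi'$ be its sign vector, extended by zero. Then $\chi^*\circ\chi'$ is a solution, because equations outside $\F_0$ receive both signs from $\chi^*$ and equations in $\F_0$ see only $\chi'$. Its support is larger than $S$, a contradiction.
\end{proof}

An \emph{assignment} is an injection $\pi$ from $\V_x\setminus U$ to the equations such that each $w$ is tight in $\pi(w)$. An equation outside its image is \emph{spare}. There are at most $m$ spare equations.

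\begin{lemma}\label{lem:support}
Given an assignment $\pi$, a solution with support $S$ can be found in time $n^{O(m)}$.
\end{lemma}

\begin{proof}
Let $\D$ be the directed graph on the states with an arc from each $w\notin U$ to every other state that is tight in $\pi(w)$.

\emph{Step 1: few states fail to descend.} Call $w\notin U$ \emph{special} if $\pi(w)\ne w$. If $w$ is not special, its arcs go down one level. If $w$ is special, then $\ell(w)=\omega(\pi(w))$, so its arcs stay on its level or go up one.

If $w$ is special and $\pi(w)$ is a state, then $\pi(w)$ is special by injectivity, and its level is at least $\omega(\pi(w))+1>\ell(w)$. Iterating $\pi$ from a special state therefore climbs strictly until it reaches an input. By injectivity, the special states form at most $m$ such chains. So each level has at most $m$ special states.

\emph{Step 2: certificates.} A \emph{certificate} for a state $z$ consists of a set $Y\subseteq\V_x\setminus U$ with $|Y|\le m$, a set $W\subseteq\V_x\setminus Y$ containing $z$, and signs $\chi:W\to\{+1,-1\}$ that are positive on $W\cap U$. Write $\overline W$ for the set of states that have a path to $W$ in $\D-Y$, including the states of $W$. We require the following.
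\begin{enumerate}
\item[(C1)] For each $w\in W\setminus U$, the equation $\pi(w)$ has a tight state in $W$ whose value is opposite to that of $w$.
\item[(C2)] Each of the at most $2m$ equations that are spare or lie in $\pi(Y)$ either has two tight states in $W$ with opposite values, or has no tight state in $\overline W$.
\item[(C3)] $W$ has at most $6m+1$ states on each level.
\end{enumerate}

A certificate yields a solution that is nonzero at $z$. To see this, extend $\chi$ to $\overline W$ in order of distance to $W$ in $\D-Y$. Choose $\chi(w)$ so that the value of $w$ in $\pi(w)$ is opposite to that of the next state on a shortest path. No state of $U$ is signed in this way, since these states have no outgoing arcs. Set $\chi=0$ outside $\overline W$. For $w\in\overline W\setminus U$, the equation $\pi(w)$ has both signs. For $w\notin\overline W\cup Y\cup U$, it has no tight state in $\overline W$, since otherwise $w\in\overline W$. The remaining equations are covered by (C2).

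\emph{Step 3: every $z\in S$ has a certificate.} Let $Y=\{w\in Z\setminus U:\pi(w)\notin\F_0\}$. No state of $S$ is assigned to an equation of $\F_0$, so $|\F_0|\le|Z\setminus U|-|Y|+m$. Lemma~\ref{lem:hall} gives $|\F_0|\ge|Z\setminus U|$. Hence $|Y|\le m$.

Use the signs $\chi^*$. For each $w\in S\setminus U$, select an arc to a state whose value in $\pi(w)$ is opposite to that of $w$. As starting states take $z$ and, for each equation of (C2) outside $\F_0$, two tight states with opposite nonzero values. Let $W\subseteq S$ be the set reached from the starting states along selected arcs. Then (C1) holds. In $\D-Y$, every arc that starts in $Z$ ends in $Z$. So $\overline W\subseteq S$, and (C2) holds as well.

For (C3), follow the selected arcs from each starting state in turn, stopping at a state of $U$ or just before a state that was already visited. This splits $W$ into at most $4m+1$ disjoint paths. Consider two consecutive visits of one path to level $k$. Either the first is at a special state, or the path goes down and later returns to level $k$ from a special state of level $k-1$. Each special state accounts for at most one such pair. By Step 1, level $k$ contains at most $(4m+1)+2m$ states of $W$.

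\emph{Step 4: searching for a certificate.} Enumerate $Y$, the alternative that holds for each equation in (C2), and the two signed states whenever the first alternative is chosen. There are $n^{O(m)}$ choices. Each choice prescribes some members of $W$ and their signs. It also excludes from $W$ the set $Y$ and every state reachable in $\D-Y$ from a tight state of an equation that takes the second alternative.

By (C3), there are $n^{O(m)}$ possibilities for the signed part of $W$ on one level. Condition (C1) for a state of level $k$ involves only the levels $k-1$, $k$ and $k+1$. Dynamic programming over the levels therefore finds a certificate, if there is one, in time $n^{O(m)}$. Do this for every $z$ and compose the resulting solutions.
\end{proof}

\begin{theorem}\label{th:alg}
If all edges are firm, then in time $n^{O(m)}$ one can decide whether $\X$ is nonlinearly sign herdable, and find a standoff rooted in $\X$ if it is not.
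\end{theorem}

\begin{proof}
Maintain a set $U$, initially $\X$, that contains the roots of every standoff rooted in $\X$. If $U$ becomes empty, there is no such standoff. Otherwise run the following phase, which either finds a standoff or shrinks $U$.

Delete the nodes with no walk to $U$. By Lemma~\ref{lem:levels}, the deleted states have infinite level in every standoff rooted in $U$, and with these levels all deleted nodes are balanced. Set $\ell(v)=\dist(v,U)$ and $\pi(w)=w$. Throughout the phase, $\pi$ will be an assignment, and every standoff $(\ell',s')$ rooted in $U$ will satisfy $\ell'\ge\ell$. Both hold at the start.

Compute $\chi^*$, $S$ and $Z$ by Lemma~\ref{lem:support}. For a standoff $(\ell',s')$ rooted in $U$, let $\chi=s'$ where $\ell'=\ell$ and $\chi=0$ elsewhere. If an equation has a tight state with $\chi\neq0$, then its tight states with $\chi\ne0$ are exactly those that are tight for $\ell'$, and their values have both signs. So $\chi$ is a solution, and therefore
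\begin{equation}\label{eq:raise}
\ell'(v)\ge\ell(v)+1\qquad\text{for all }v\in Z .
\end{equation}
There are three cases.

If $Z$ meets $U$, then by \eqref{eq:raise} no state of $Z\cap U$ can be a root. Remove these states from $U$ and start a new phase.

If every state of level at most $n$ lies in $S$, choose an $r\in\{1,\dots,n\}$ that is not a level. Make all levels above $r$ infinite, and use the signs $\chi^*$ on the other states. In an equation with $\omega(v)<r$, the tight states have levels below $r$. They lie in $S$ and remain tight, so $v$ is balanced. In an equation with $\omega(v)\ge r$, all orders become infinite. This labeling is a standoff with root set $U$.

Otherwise raise $\ell$ by one on $Z$ and repeat. By \eqref{eq:raise}, the lower bound is preserved. A state of $S$ remains tight wherever it was tight. In an equation of $\F_0$, all tight terms rise by one and all other terms were already at least one higher, so the tight states remain tight. Hence $\pi$ on $S\setminus U$, together with $\pi_0$ on $Z$, is an assignment for the new levels. The map $\pi_0$ exists by Lemma~\ref{lem:hall} and is found by bipartite matching.

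Each repetition raises a state whose level is at most $n$. So a phase has at most $n(n+1)$ repetitions, and there are at most $n$ phases.
\end{proof}

\section{Conclusion}\label{sec:conc}

This paper shows that the signed graph guarantees rapid herdability of all tame nonlinear systems over it exactly when no standoff is rooted in the target set. With a negative self-loop at every state, the same condition governs herdability with a free final time. The condition is coNP-complete in general. For graphs with firm edges it can be checked in polynomial time for each fixed number of inputs, and for one input it reduces to the signs of shortest walks. Two questions are not settled here: the criterion for a free final time when some states lack a negative self-loop, and the complexity for a fixed number of inputs when weak edges are present.

\end{document}
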